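\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{Logarithmically Many Moves per Player Suffice for Finite Perfect-Recall Games without Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Game description languages are called universal when they can reproduce finite game trees move for move. The resulting games are as long as the original ones, whereas a system such as Ludii stops play after a fixed number of moves. We ask how short a finite perfect-recall game can be made while preserving its strategies and their distributions over outcomes. When players have no clock, we prove that every such game with $n$ nodes has an equivalent in which each player makes $O(\log n)$ binary decisions. For a fixed number of players and fixed $\varepsilon>0$, the equivalent can have size $O(n^{1+\varepsilon})$. For every individual game, we determine the least possible number of binary decisions up to a constant factor: it is the tree-depth of the player's forest of binary decisions. When players can count rounds, as in GDL-II, $O(k\log n)$ rounds suffice for $k$-player games of perfect information. With hidden information this fails. We construct three-player games that can be played in rounds, but for which every equivalent with binary decisions needs $\Omega(n^{1/5})$ rounds.
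\end{abstract}

\section{Introduction}

General Game Playing studies agents that receive the rules of an unfamiliar game and must then play it well \cite{GLP}. The rules are written in a game description language, and the choice of language limits which games can be posed. The main languages therefore come with universality theorems. Thielscher \cite{Thielscher11} proved one for the logic-based language GDL-II \cite{Thielscher10}. Regular Boardgames \cite{RBG} and Ludii \cite{Ludii} were shown to cover the finite deterministic games of perfect information. Soemers \textit{et al.}~\cite{SPSB} extended the result for Ludii's language, L-GDL, to chance and hidden information, and argued that it can replace the logic-based language with no loss of expressiveness.

These proofs copy the game tree, so they leave open how long play has to last. The question has practical force, because the Ludii engine declares a draw after 10,000 moves \cite{Guide}. It is also a basic question about games. One strategic situation has many game trees, and we would like to know how much of a game's length belongs to the situation and how much to its description. A tree with $n$ nodes may demand $\Omega(n)$ decisions from a player. Its normal form demands just one, but that decision may have $2^{\Omega(n)}$ options.

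In this paper, we answer the question for finite games of perfect recall, allowing any redescription that preserves the strategies and their distributions over outcomes. If players observe nothing between their own turns, each of them needs only $O(\log n)$ binary decisions. Our construction is optimal up to a constant factor for \emph{every} game and every player, and the optimum is given by a parameter that can be computed in linear time. If decisions may have $b\geq4$ options, the worst case is $\Theta(1+\log n/\log\log b)$ decisions. If players can count rounds, games of perfect information can still be made logarithmically short, but some three-player games with hidden information cannot. Turn-based and round-based languages thus differ exponentially in how briefly they can present a game, even on games that both can describe.

Transformations that preserve the reduced normal form go back to Thompson \cite{Thompson}, with extensions in \cite{KM,ER}. Battigalli \textit{et al.}~\cite{BLM} obtain unique minimal forms under two such transformations, and Riggins and McPherson \cite{RM} study reductions that remove bookkeeping from game trees. We know of no earlier general bound on the length of an equivalent game of comparable size. Jakobsen \textit{et al.}~\cite{JSC} showed that some games cannot be played by agents with clocks, and bounded the time needed to approximate them by delaying their moves. Our lower bound on rounds concerns games that can be played with clocks, and it permits the entire tree to be replaced.

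Our upper bounds adapt the balancing of formulas \cite{Spira,Brent} and of communication protocols \cite{KN}, together with search in trees by vertex rankings \cite{OP}. The additional difficulty in a game is that a question can reveal something to the player who answers it, and so create strategies that did not exist before. Other borrowed ideas are credited where they are used.

Section~\ref{sec:background} gives the definitions. Section~\ref{sec:construction} constructs a short game from an arbitrary one, and Section~\ref{sec:equivalence} proves that the two are equivalent. Section~\ref{sec:optimality} proves the matching lower bounds, and Section~\ref{sec:rounds} separates turns from rounds. Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

This section fixes the model and the notion of equivalence. We write $\log$ for $\log_2$. A node of a rooted forest counts among its own ancestors and descendants.

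\subsection{Extensive-Form Games}

\begin{definition}
A \emph{game} $\cG$ is a finite rooted tree whose inner nodes belong to players $1,\dots,k$ or to nature. Nature chooses among the children of its nodes with given positive probabilities, and leaves carry payoff vectors. The nodes of each player are partitioned into \emph{information sets}, whose nodes offer the same actions. We require \emph{perfect recall}: all nodes of an information set have the same list of earlier information sets and actions of their owner.
\end{definition}

The size $n=|\cG|$ is the number of nodes. Nodes with only one child are contracted. A game is \emph{binary} if every decision of a player has two actions, $0$ and $1$. Its \emph{length for $p$} is the largest number of decisions made by player $p$ in a play.

A \emph{sequence} of $p$ is the empty sequence $\varnothing$ or a pair $(v,a)$ of an information set and an action. By perfect recall, we may identify $(v,a)$ with the whole list of $p$'s decisions ending in it. Each information set $v$ has a parent sequence $\pa(v)$. The \emph{decision forest} $F_p$ has the information sets of $p$ as nodes, and $v$ is a child of $u$ if $\pa(v)=(u,a)$ for some $a$.

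A pure strategy $s$ assigns an action $s(v)$ to every $v\in F_p$. It \emph{reaches} an information set, or a node of $\cG$, if it takes all of $p$'s actions on the way there. The \emph{plan} $x$ of a mixed strategy \cite{vS} has $x_\varnothing=1$, and $x_{(v,a)}$ is the probability that the strategy reaches $v$ and selects $a$. Its entries lie in $[0,1]$ and satisfy
\begin{equation}\label{eq:flow}
\sum\nolimits_a x_{(v,a)}=x_{\pa(v)}.
\end{equation}
We write $x(s)$ for the plan of a pure strategy. The probability that play visits a node is the product of nature's probabilities on the way there and the entry of each player's plan at that player's sequence.

\subsection{Equivalent Games}

\begin{definition}\label{def:presentation}
A \emph{presentation} of $\cG$ is a game $\cH$ with the same players, whose leaves are labelled by leaves of $\cG$ and inherit their payoffs. There must be maps $\phi_p$ from the pure strategies of $p$ in $\cH$ to the plans of $p$ in $\cG$ such that:
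\begin{enumerate}
\item[(P1)] under every pure profile $(t_1,\dots,t_k)$ of $\cH$, the label has the same distribution as the leaf of $\cG$ under $(\phi_1(t_1),\dots,\phi_k(t_k))$;
\item[(P2)] every pure strategy $s$ of $p$ in $\cG$ has a \emph{representative}, a pure strategy $t_s$ in $\cH$ with $\phi_p(t_s)=x(s)$.
\end{enumerate}
\end{definition}

Thus $\cH$ neither adds nor removes any strategic option. Its normal form differs from that of $\cG$ only by duplicates and mixtures of strategies, as in \cite{KM}. Extending the maps $\phi_p$ linearly shows that the two games have the same Nash equilibrium outcomes, whatever payoffs are placed on the leaves. A presentation may have any size, and may use chance even if $\cG$ does not.

\subsection{Turns and Rounds}\label{sec:turns}

Theorem~1 of \cite{SPSB} takes a finite game tree in which each player's information partition covers all nodes. It provides an L-GDL description with the same plays, movers, probabilities, payoffs and indistinguishable states. Each edge becomes one move, and a move of nature becomes a forced move of a player of our choice. In that construction, what a player observes is the visible part of the board and the legal moves offered to that player. We call this \emph{turn-based} play: there is no clock, and no count of other players' moves.

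In GDL-II, play proceeds in rounds that every player can count \cite{Thielscher10}. Factored-observation stochastic games have the same feature \cite{FOSG}. We model it as follows, after \cite{JSC}.

\begin{definition}
A \emph{timing of duration $T$} assigns a round in $\{1,\dots,T\}$ to each information set, so that the rounds of the decisions strictly increase along every play.
\end{definition}

Nature's moves take no time here. Suppose that a GDL-II game has at most $r$ rounds and at most $b$ legal moves per player and round. Serialising the simultaneous moves and writing them in binary gives a binary game with a timing of duration $kr\lceil\log b\rceil$.

\subsection{Tree-Depth}

A \emph{ranking} of a forest gives each node an integer rank, so that every nonempty connected set of nodes has a unique member of highest rank. The \emph{tree-depth} is the least number of ranks needed, and it can be computed in linear time \cite{Schaffer}. Let $\tau_p$ be the tree-depth of $F_p$. Every tree has a node whose removal leaves components of at most half its size. Giving that node the top rank and recursing shows that
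\begin{equation}\label{eq:td}
\tau_p\leq\lceil\log(n+1)\rceil .
\end{equation}

\section{From Long Games to Short Games}\label{sec:construction}

Given a game $\cG$, we construct a short game $\cH$. Here and in the rest of the paper, we make one simplifying assumption.

\begin{assumption}\label{as:binary}
The original game $\cG$ is binary.
\end{assumption}

This loses no generality. A decision with more actions can be replaced by any binary tree of consecutive decisions of the same player. The size at most doubles, and the presentations stay the same.

In $\cH$, a referee runs a hidden play of $\cG$ and makes the moves on the players' behalf. Players give the referee conditional instructions, much like conditional moves in correspondence chess. A player is consulted only when the instructions given so far do not determine the move that is due. For example, consider a player who has many successive opportunities to stop a game. The referee first asks whether the player intends to continue past the middle one. Either answer halves the part of the forest about which further questions can arise.

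\subsection{Defining the Queries}

For each player $p$, the referee keeps a nonempty set $K_p$ of pure strategies, which initially contains all of them. A \emph{query} names a node $u\in F_p$ and has three possible answers:
\begin{itemize}
\item my strategy does not reach $u$;
\item my strategy reaches $u$ and plays $0$ there;
\item my strategy reaches $u$ and plays $1$ there.
\end{itemize}
Only answers that are true of some member of $K_p$ are offered. The strategies of which the chosen answer is false are then removed from $K_p$. A query takes at most two binary decisions, and none if only one answer is offered.

\subsection{Defining the Play Rules}

The hidden play starts at the root of $\cG$, and nature moves as in $\cG$. When the play arrives at an information set $v$ of player $p$, the referee follows Fig.~\ref{fig:referee}. When it arrives at a leaf, $\cH$ ends with that leaf as its label. Consecutive moves of nature in $\cH$ are merged into one.

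\begin{figure}[t]
\begin{algorithmic}
\WHILE{the members of $K_p$ disagree at $v$}
\STATE $R\gets$ descendants of $v$ reached by some $s\in K_p$
\STATE choose $u\in R$ by a fixed rule that depends only on $R$
\STATE put the query $u$ to player $p$ and update $K_p$
\ENDWHILE
\STATE play the action on which $K_p$ agrees at $v$
\end{algorithmic}
\caption{The referee's procedure when the hidden play is at an information set $v$ of player $p$.}
\label{fig:referee}
\end{figure}

We call $R$ the \emph{region} of the query. All members of $K_p$ agree with the moves already made for $p$, so all of them reach $v$. Hence $R$ is a connected set with top node $v$.

\subsection{Defining the Information Sets}

At a decision in $\cH$, player $p$ sees the current information set $v$ of $\cG$ and the list of $p$'s own earlier choices in $\cH$. Nothing else is shown. By perfect recall in $\cG$, the set $v$ determines the information sets of $p$ visited earlier. Together with the list of choices, it therefore determines the entire dialogue between $p$ and the referee. So the available answers are well defined, and $\cH$ has perfect recall.

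\subsection{Defining the Choice of Query}

We use two rules for choosing $u$. The \emph{ranking rule} fixes an optimal ranking of $F_p$ and takes the highest-ranked node of $R$. The \emph{skewed rule} has a parameter $0<\delta\leq1/2$, and takes a deepest node that has more than $(1-\delta)|R|$ descendants in $R$. Using skewed splits to save size is an idea from the size-depth tradeoffs for formulas \cite{BCE,BB}.

\section{Proof of Equivalence}\label{sec:equivalence}

We now show that the construction preserves the game and makes it short.

\begin{theorem}\label{thm:upper}
Let $\cG$ be a binary perfect-recall game with $k$ players and $n$ nodes.
\begin{enumerate}
\item It has a binary presentation of size at most $2n\cdot3^{\tau_1+\dots+\tau_k}$ whose length for every player $p$ is at most
\[
2\tau_p\leq2\lceil\log(n+1)\rceil.
\]
\item For $0<\varepsilon\leq1$, it has a binary presentation of size at most $2\cdot3^k n^{1+\varepsilon}$ whose length for every player is at most $2+2\cdot3^{k/\varepsilon}\ln n$.
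\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Regions shrink.} Suppose that the query $u$ is put to $p$ at $v$ with region $R$, and that the next query to $p$ is put at $v'$ with region $R'$. Since $v'$ is a descendant of $v$ and $K_p$ only shrinks, we have $R'\subseteq R$. We claim that one of the following holds:
\begin{enumerate}
\item[(a)] the hidden play visits $u$, and $R'$ lies in the subtree of a single child of $u$;
\item[(b)] the hidden play never visits $u$, and $R'$ contains no descendant of $u$.
\end{enumerate}
If the answer was that $u$ is not reached, (b) holds. Otherwise, the members of $K_p$ now agree at every ancestor of $u$, including $u$. They disagree at $v'$, so $v'$ is not such an ancestor. If $v'$ is a proper descendant of $u$, then (a) holds. If the two are incomparable, then (b) holds. In particular $R'\subseteq R\setminus\{u\}$, so the procedure terminates and $\cH$ is finite.

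\emph{The game is preserved.} Let $t$ be a pure strategy of $p$ in $\cH$. Extend it arbitrarily to any dialogues that do not occur in $\cH$. For $v\in F_p$, run the procedure of Fig.~\ref{fig:referee} successively at the ancestors of $v$, from the root down, with answers supplied by $t$. If the resulting actions lead to $v$, let $s(v)$ be the action obtained at $v$. If they leave the path to $v$, stop and put $s(v)=0$. Define $\phi_p(t)=x(s)$.

The dialogue with $p$ depends on the other players and on nature only through the information sets of $p$ that are visited. By induction along a play, the referee therefore plays $s(v)$ whenever the hidden play is at $v$. This holds for all players, which proves (P1). For (P2), let $t_s$ answer truthfully for $s$ whenever that answer is offered. Then $s$ stays in $K_p$, so every action obtained is that of $s$, and $\phi_p(t_s)=x(s)$.

\emph{The ranking rule.} The node $u$ is the unique node of highest rank in $R$, and $R'\subseteq R\setminus\{u\}$. The ranks of successive queries to $p$ thus strictly decrease, and there are at most $\tau_p$ queries. A leaf of $\cH$ is determined by its label and the players' answers. Hence $\cH$ has at most $n\cdot3^{\tau_1+\dots+\tau_k}$ leaves, and at most twice as many nodes.

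\emph{The skewed rule.} Take $\delta=3^{-k/\varepsilon}$. In case (a) we have $|R'|\leq(1-\delta)|R|$, because $u$ was deepest. In case (b) we have $|R'|<\delta|R|$. So $p$ receives at most $1+(\ln n)/\delta$ queries. At most $1+\log n/\log(1/\delta)$ of them name a node that the hidden play does not visit.

Now fix a label $z$. It determines the answer to every query that names a visited node. The number of possible lists of answers of $p$ in plays labelled $z$ is therefore at most
\[
3^{1+\log n/\log(1/\delta)}=3n^{\varepsilon/k}.
\]
Multiplying over players and summing over labels gives at most $3^kn^{1+\varepsilon}$ leaves.
\end{proof}

\begin{corollary}\label{cor:ludii}
Suppose also that $\cG$ has rational probabilities and payoffs with finite decimal expansions. Under turn-based play, some presentation of $\cG$ has an L-GDL description in which every play takes at most $4k\lceil\log(n+1)\rceil+2$ moves. The description uses one extra player, who makes only forced moves.
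\end{corollary}

\begin{proof}
Take $\cH$ from part~1, and put one forced move in front of its root. Extend the partition of each player $p$ to all nodes: the new root forms its own class, and the other nodes at which $p$ does not move are grouped by $p$'s sequence. Apply Theorem~1 of \cite{SPSB}. Give the initial move and all of nature's moves to the extra player, who is numbered first. No two moves of nature in $\cH$ are consecutive, so a play with $D$ decisions takes at most $2D+2$ moves. By \eqref{eq:td}, $D\leq2k\lceil\log(n+1)\rceil$.
\end{proof}

\section{Proof of Optimality}\label{sec:optimality}

A general presentation need not resemble our construction. It can ask arbitrary questions about a strategy, select its questions at random, and translate answers into mixed strategies. We show that this freedom never saves more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $\cG$ be any binary perfect-recall game and $p$ any player. Every binary presentation of $\cG$ has length at least $(\tau_p-2)/4$ for $p$.
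\end{theorem}

The proof follows a set of strategies down $p$'s forest in the presentation, and shows that a further decision is needed as long as the set is large. Lemma~\ref{lem:descent} is related to Valerdi's argument \cite{Valerdi} that a clique in the graph of a polytope survives, up to scale, in one of its Minkowski summands. That argument gives the lower bound for a simplex, which corresponds to a single decision with many actions. Here we must also handle observations made between decisions.

\subsection{Following Strategies through a Presentation}

Fix a presentation $\cH$, not necessarily binary, a player $p$, and a representative $t_s$ for each pure strategy $s$. We use $g$ for information sets and $\sigma$ for sequences of $p$ in $\cH$, and $y(t)$ for plans in $\cH$. Put
\[
K(\sigma)=\{s: y(t_s)_\sigma=1\}.
\]

There is a matrix $A$ with $\phi_p(t)=Ay(t)$ for every pure $t$. To see this, take a sequence $(v,a)$ of $\cG$ and a node $h\in v$. Let the other players use representatives of strategies that reach $h$. By (P1), the probability that the label lies below the $a$-child of $h$ is a fixed positive multiple of $\phi_p(t)_{(v,a)}$. Computed in $\cH$, this probability is linear in $y(t)$. The coordinate $\varnothing$ equals $y(t)_\varnothing$.

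Let $f_g(s)$ be the result of applying $A$ to $y(t_s)$ after setting to zero all coordinates except those at descendants of $g$. Let $f_\sigma=\sum_{\pa(g)=\sigma}f_g$. Then $x(s)-f_\varnothing(s)$ does not depend on $s$. Likewise, for an action $\alpha$ at $g$, the difference $f_g-f_{(g,\alpha)}$ is constant on $K((g,\alpha))$.

\begin{definition}
The sequence $\sigma$ \emph{governs} $(S,v)$ if $S\subseteq K(\sigma)$, all members of $S$ reach $v\in F_p$, and there is $\lambda\neq0$ with the following property. On the coordinates at descendants of $v$, the vector $f_\sigma(s)-\lambda x(s)$ is the same for all $s\in S$.
\end{definition}

The empty sequence governs $(S,v)$ whenever all members of $S$ reach $v$. Governing is preserved when we shrink $S$. It is also preserved when we replace $v$ by a descendant that all members of $S$ reach.

\begin{lemma}\label{lem:descent}
Suppose that $\sigma$ governs $(S,v)$ and that the members of $S$ disagree at $v$. Then there is an information set $g$ with $\pa(g)=\sigma$ such that, for each of its actions $\alpha$, the sequence $(g,\alpha)$ governs $(\{s\in S:t_s(g)=\alpha\},v)$.
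\end{lemma}

\begin{proof}
Consider any $g$ with $\pa(g)=\sigma$. Take $s,s'\in S$ and put $\Delta=f_g(s')-f_g(s)$. Exchange the behaviour of $t_s$ and $t_{s'}$ at the descendants of $g$. Both reach $g$, so $\phi_p$ maps the two resulting strategies to
\[
w=x(s)+\Delta\quad\text{and}\quad w'=x(s')-\Delta .
\]
These are plans, with entries in $[0,1]$. Hence $\Delta$ vanishes on every coordinate where the $0$--$1$ vectors $x(s)$ and $x(s')$ agree.

In particular, for $s\in S$ the number $f_g(s)_{(v,1)}$ depends only on $s(v)$. Let $\lambda_g$ be its value for $s(v)=1$ minus its value for $s(v)=0$.

Now let $s(v)=0$ and $s'(v)=1$. Then $w_{(v,1)}=\lambda_g$. Since $w_{\pa(v)}=1$, we also have $w_{(v,0)}=1-\lambda_g$. On the sequences extending $(v,0)$, the plan $x(s')$ is zero, so $w$ vanishes wherever $x(s)$ does. Equation~\eqref{eq:flow} then forces $w=(1-\lambda_g)x(s)$ on these sequences. In the same way, $w=\lambda_gx(s')$ on the sequences extending $(v,1)$. On all coordinates at descendants of $v$, we conclude that
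\[
\Delta=\lambda_g\bigl(x(s')-x(s)\bigr).
\]
This holds for every pair that disagrees at $v$, and both actions occur in $S$. So, on those coordinates, $f_g-\lambda_gx$ is constant on all of $S$.

Comparing the coordinate $(v,1)$ gives $\sum_{\pa(g)=\sigma}\lambda_g=\lambda\neq0$. Hence some $g$ has $\lambda_g\neq0$. It has the required property, because $f_g-f_{(g,\alpha)}$ is constant on $K((g,\alpha))$.
\end{proof}

\subsection{Binary Subtrees}

A \emph{binary subtree} of $F_p$ is a connected set $B$ in which each node has at most two children belonging to $B$.

\begin{lemma}\label{lem:binary}
If $\cH$ is binary and has length $\ell$ for $p$, then every binary subtree $B$ of $F_p$ has $|B|<2\cdot4^\ell$.
\end{lemma}

\begin{proof}
Let $B$ be nonempty. An \emph{exit} is a sequence $(v,a)$ with $v\in B$ that is not the parent sequence of any node of $B$. There are at least $2|B|-(|B|-1)=|B|+1$ exits. A \emph{fork} is a node of $B$ whose two children in $B$ follow the same action. The \emph{default} action at a fork is its other action; elsewhere the default is $0$. For an exit $e$, let $s_e$ take all the actions of the sequence $e$, and the default action at every other node.

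For a set $X$ of at least two exits, write $S(X)=\{s_e:e\in X\}$. Let $\tp(X)$ be the deepest common ancestor of the nodes of these exits. All members of $S(X)$ reach $\tp(X)$. If they agree there, then $\tp(X)$ is a fork, their action is not the default, and each of its two children in $B$ has part of $X$ in its subtree.

Suppose that $|X|\geq3$ and that $\sigma$ governs $(S(X),\tp(X))$. We first find a descendant $u$ of $\tp(X)$ and sets $X_1\subseteq X_0\subseteq X$ such that:
\begin{itemize}
\item the members of $S(X_0)$ all reach $u$, and disagree there;
\item $|X_1|\geq|X|/2$, and $X_1$ lies in the subtree of $u$.
\end{itemize}
If $S(X)$ disagrees at $\tp(X)$, take $u=\tp(X)$ and $X_1=X_0=X$. Otherwise $\tp(X)$ is a fork. Let $c$ be a child whose subtree holds at least half of $X$, and let $X_1$ be that part. Then $|X_1|\geq2$. If $S(X_1)$ disagrees at $\tp(X_1)$, take $u=\tp(X_1)$ and $X_0=X_1$.

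In the remaining case, pick $e\in X\setminus X_1$. The strategy $s_e$ reaches $c$ and plays the default throughout the subtree of $c$. The members of $S(X_1)$ agree along the whole path from $c$ to $\tp(X_1)$, and at its last node they do not play the default. Let $u$ be the first node of this path where $s_e$ differs from them, and let $X_0=X_1\cup\{e\}$.

Apply Lemma~\ref{lem:descent} to $(S(X_0),u)$. One of the two actions $\alpha$ at the resulting $g$ is chosen by $t_{s_e}$ for at least half of the exits $e\in X_1$. These exits form a set $X'$ with $|X'|\geq|X|/4$. If $|X'|\geq2$, then $(g,\alpha)$ governs $(S(X'),\tp(X'))$.

Start with $\sigma=\varnothing$ and all exits, and repeat this step while at least three exits remain. Each step adds a decision to $\sigma$, so there are at most $\ell$ steps. Hence $(|B|+1)/4^\ell\leq2$.
\end{proof}

It remains to relate binary subtrees to tree-depth. Up to the constant, the next lemma is due to Czerwi\'nski, Nadara and Pilipczuk \cite{CNP}. We include a short proof of the form we need.

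\begin{lemma}\label{lem:td}
If $F_p$ is nonempty and its largest binary subtree has $\beta$ nodes, then $\tau_p\leq1+\lfloor2\log\beta\rfloor$.
\end{lemma}

\begin{proof}
Let $\beta(v)$ be the size of the largest binary subtree with top node $v$. Choose a \emph{heavy} child $v^+$ that maximises this quantity, and put $\beta(v^+)=0$ if $v$ has no children. Let $J_v$ be the set of integers in $(\beta(v^+)^2,\beta(v)^2]$. Let $\rho(v)$ be the largest $j$ for which $J_v$ contains a multiple of $2^j$. Then
\[
|J_v|/2<2^{\rho(v)}\leq\beta(v)^2.
\]
For any other child $c$ we have $\beta(v)\geq\beta(v^+)+\beta(c)$, and so $|J_v|\geq3\beta(c)^2$. It follows that $\rho(v)>\rho(u)$ for all descendants $u$ of $c$.

In a connected set, the maximum of $\rho$ can thus occur only on the path that starts at the top node and follows heavy children. The sets $J_v$ along this path partition an interval of positive integers. Such an interval has a unique element divisible by the highest power of two, because between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$. So $\rho$ is a ranking, with values in $\{0,\dots,\lfloor2\log\beta\rfloor\}$.
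\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claim is trivial if $F_p$ is empty. Otherwise, Lemma~\ref{lem:binary} gives $2\log\beta<4\ell+2$, and Lemma~\ref{lem:td} gives $\tau_p\leq4\ell+2$.
\end{proof}

By Lemma~\ref{lem:descent}, the length is also at least one when $F_p$ is nonempty. The least length for $p$ is therefore $\Theta(\tau_p)$, and Theorem~\ref{thm:upper} attains this order for all players at once.

\subsection{Moves with More Options}

The same tools determine the tradeoff between the number of decisions and the number of options at each of them.

\begin{theorem}\label{thm:wide}
Let $n\geq3$ and $b\geq4$. Let $\ell(n,b)$ be the least $\ell$ such that every binary perfect-recall game with at most $n$ nodes has a presentation with at most $b$ actions per decision and length at most $\ell$ for every player. With absolute constants,
\[
\ell(n,b)=\Theta\Bigl(1+\frac{\log n}{\log\log b}\Bigr).
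\]
\end{theorem}

\begin{proof}
For the upper bound, put $\kappa=\lfloor\log_3b\rfloor+1$. Given a region $R$, repeatedly select a deepest node with more than $|R|/\kappa$ remaining descendants, and delete those descendants. This selects a nonempty set $U$ of fewer than $\kappa$ nodes, and each component of $R\setminus U$ has at most $|R|/\kappa$ nodes. In Fig.~\ref{fig:referee}, put all queries in $U$ as one decision, with at most $3^{\kappa-1}\leq b$ actions. The proof of Theorem~\ref{thm:upper} shows that this is a presentation, and that the next region is a connected subset of $R\setminus U$. The length is at most $1+\log n/\log\kappa$.

For the lower bound, put $\kappa=\lceil\log b\rceil+1$, and consider a one-player game with $d$ stages. In each stage, nature shows one of $\kappa$ signals and the player chooses a bit. The game has fewer than $2(2\kappa)^d$ nodes. Define the \emph{density} of $S$ at $v$ as the fraction of all assignments of actions to the descendants of $v$ that are restrictions of members of $S$.

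Suppose that $\sigma$ governs $(S,v)$ and that this density exceeds $1/2$. This holds initially, for $\varnothing$, all strategies and a root $v$. Then $S$ disagrees at $v$, and Lemma~\ref{lem:descent} extends $\sigma$ and splits $S$ into at most $b$ parts. Split these further by the action at $v$. Some part $S'$, with common action $a$, has density greater than $1/(4b)$.

If $v$ is not in the last stage, consider its $\kappa$ children after $a$. The densities of $S'$ at these children have product greater than $1/(2b)\geq2^{-\kappa}$. One of them exceeds $1/2$, and we continue from that child. The length is therefore at least $d$. Take $d=\lfloor\log(n/2)/\log(2\kappa)\rfloor$ if this is positive. Otherwise use the game with a single binary decision, which requires length one.
\end{proof}

\section{Proof of Separation}\label{sec:rounds}

The games of Section~\ref{sec:construction} need not have a timing: the moment at which a player is consulted may depend on other players' hidden answers. We show that this can be repaired under perfect information, but not in general.

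\begin{theorem}\label{thm:rounds}
The following hold for presentations with timings.
\begin{enumerate}
\item Every binary perfect-information game with $k$ players and $n$ nodes, with or without chance, has a binary presentation with a timing of duration at most $2k\log n$.
\item For every $L\geq2$ there is a binary perfect-recall game $\cG_L$ with three players, no chance, and fewer than $72L^5$ nodes. Its plays have $O(\log L)$ moves, and it has a timing of duration $L+O(\log L)$. Every timing of every binary presentation of $\cG_L$ has duration at least $L$.
\end{enumerate}
\end{theorem}

In particular, $\cG_L$ has a turn-based L-GDL description with $O(\log L)$ moves. By Section~\ref{sec:turns}, any GDL-II game that presents it, with at most $b$ legal moves per player and round, needs at least $L/(3\lceil\log b\rceil)$ rounds.

\subsection{Perfect Information}

\begin{proof}[Proof of part 1]
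We use protocol balancing \cite{KN}, but announce only the conjunction of the players' answers. Split nature's moves into binary ones, and draw all of them secretly at the start. Keep the sets $K_p$ as before, and a public set $Z$ that initially contains all leaves.

While $|Z|\geq2$, choose by a fixed rule a node $h$ that has between a third and two thirds of $Z$ below it. Each player $p$ privately says whether $p$'s strategy reaches $h$. Only answers consistent with $K_p$ are offered, and $K_p$ is updated. The referee announces whether all players said yes and nature's moves also lead to $h$. If so, $Z$ is restricted to the leaves below $h$. If not, those leaves are removed from $Z$. The last remaining leaf is the label.

Players see the announcements and their own answers. There are at most $\log_{3/2}n\leq2\log n$ stages, and we give each of them $k$ rounds.

Consider a play with label $z$, and any profile chosen from its final sets $K_p$. With nature's drawn moves, this profile leads to a leaf that was never removed from $Z$, and hence to $z$. So every member of each final $K_p$ reaches $z$, and nature's moves are consistent with $z$.

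Fix a pure strategy $t$ of $p$, and two plays consistent with $t$ with labels $z\neq z'$. At the first stage where their announcements differ, both plays use the same node $h$, and $p$ gives the same answer in both. That answer is yes. Say that $z$ is below $h$ and $z'$ is not. In the second play, the final members of $K_p$ reach both $h$ and $z'$. The paths to $z$ and $z'$ therefore do not part at a node of $p$.

Consequently, some pure strategy reaches all labels that are possible under $t$. Let $\phi_p(t)$ be its plan. For each draw of nature, these strategies lead to the label, which proves (P1). If $t$ answers truthfully for $s$, then every leaf reached by $s$ is a possible label. Hence $\phi_p(t)=x(s)$, which proves (P2).
\end{proof}

\subsection{Defining the Hard Games}

Put $m=3L^2$. For $1\leq j\leq L$ and $c\in\mathbb{Z}_m$, there is an information set named $(j,c)$, which we say is in \emph{layer} $j$. It belongs to player~1 if $j$ is odd, and to player~2 if $j$ is even. The game $\cG_L$ is played as follows.
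\begin{enumerate}
\item Through a balanced tree of binary decisions, player~3 chooses a \emph{context} $(j,c_0,c_1)$ with $1\leq j<L$ and $c_0,c_1\in\mathbb{Z}_m$.
\item At $u=(j,c_0+c_1)$, its owner chooses a bit $a$.
\item At $v_a=(j+1,c_a)$, its owner chooses a bit, and the game ends.
\end{enumerate}
Players 1 and 2 each move once, and see only the name of their information set.

There are $C=(L-1)m^2$ contexts and $8C-1<72L^5$ nodes. A play has at most $\lceil\log C\rceil+2$ moves. Scheduling player~3 first and then the layers in order gives a timing of duration $\lceil\log C\rceil+L$.

\subsection{Bounding the Progress in a Round}

Fix a binary presentation $\cH$ of $\cG_L$ with a timing of duration $T$. Throughout, players use fixed representatives, and player~3 uses one fixed strategy for each context. We measure how much the answers given up to a certain round reveal about the action at an information set. In the spirit of round lower bounds for pointer chasing \cite{NW}, we show that progress in one layer requires earlier progress in the previous layer.

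Let $p\in\{1,2\}$ and $v\in F_p$, and let $\sigma$ be a sequence of $p$ in $\cH$ with $K(\sigma)$ nonempty. For $s$ uniform in $K(\sigma)$, put
\begin{align*}
\theta_v(\sigma)&=\bigl|\Pr[s(v)=0]-\Pr[s(v)=1]\bigr|,\\
\psi_v(\sigma)&=\bigl(3\theta_v(\sigma)-1\bigr)_+/2,
\end{align*}
where $(z)_+=\max(z,0)$. We have $0\leq\psi_v\leq1$, and $\psi_v\leq9\theta_v^2/8$ because $(3\theta_v-2)^2\geq0$. Say that $v$ is \emph{settled} at $\sigma$ if $\theta_v(\sigma)=1$. In that case $\psi_v(\sigma)=1$, and $v$ stays settled as $\sigma$ is extended.

The \emph{$v$-record at round $r$} is the sequence of $p$'s decisions in rounds $1,\dots,r$, cut off as soon as $v$ is settled. Cutting it off does not change the value of $\psi_v$. An \emph{environment for $v$} consists of a context and a pure strategy of player $3-p$ under which $\cG_L$ visits $v$. Whether it does so is independent of $p$'s strategy.

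\begin{lemma}\label{lem:record}
Let $p$'s pure strategy $s$ be uniformly random. The distribution $\mu_v^r$ of the $v$-record at round $r$ is the same in all environments for $v$. Moreover,
\begin{equation}\label{eq:information}
\sum\nolimits_{w\in F_p}\E_{\mu_v^r}[\psi_w]\leq2r .
\end{equation}
\end{lemma}

\begin{proof}
Fix an environment. Call an information set $g$ of $p$ \emph{open} if its round is at most $r$ and $K(\pa(g))$ contains strategies $s^0,s^1$ with $s^0(v)=0$ and $s^1(v)=1$. All pure strategies of $\cH$ that reach $g$ visit it with the same probability $\pi(g)$.

Let $t$ follow $t_{s^1}$ at the descendants of an open $g$, and $t_{s^0}$ elsewhere. A play under $t$ that visits $g$ is also a possible play under $t_{s^1}$, so its label shows action $1$ at $v$. A play that avoids $g$ is a possible play under $t_{s^0}$, so its label shows action $0$. By (P1),
\[
\pi(g)=\phi_p(t)_{(v,1)},
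\]
which does not depend on the environment.

Given $s$, the record begins with the sequence $(g,\alpha)$ with probability $\pi(g)$ if $g$ is open and $s\in K((g,\alpha))$, and with probability zero otherwise. The probability that the record equals $\sigma$ is obtained by subtracting the probabilities of its immediate extensions. It is therefore the indicator of $s\in K(\sigma)$ times a number that depends on neither $s$ nor the environment. This proves the first claim. It also shows that, given the record $\Gamma$, the strategy $s$ is uniform in $K(\Gamma)$.

Draw all of nature's moves $\omega$ in $\cH$ in advance, independently of $s$. Given $\omega$, the record is determined by at most $r$ successive binary choices, so it takes at most $2^r$ values. The mutual information, in bits, thus satisfies $I(s;\Gamma)\leq I(s;\Gamma\mid\omega)\leq r$. The bits $s(w)$ are independent and uniform, so subadditivity of entropy and Pinsker's inequality give
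\[
r\geq\sum_w I(s(w);\Gamma)\geq\frac{1}{2\ln2}\sum_w\E[\theta_w(\Gamma)^2].
\]
Since $(9/8)\cdot2\ln2<2$, inequality \eqref{eq:information} follows.
\end{proof}

Define the \emph{progress} at $v$ as $\Phi_v(r)=\E_{\mu_v^r}[\psi_v]$. The record at round $0$ is empty, so $\Phi_v(0)=0$. At the end of a play, every strategy in $K(\sigma)$, for $p$'s final sequence $\sigma$, could have produced that same play. By (P1), all of them take the action at $v$ that the label shows. Hence $\Phi_v(T)=1$.

\begin{lemma}\label{lem:step}
Fix a context with information sets $u,v_0,v_1$, and a round $r\geq1$. Put $\gamma_a=\E_{\mu^r_{v_a}}[\psi_{v_{1-a}}]$. Then
\[
\Phi_{v_0}(r)+\Phi_{v_1}(r)\leq2\Phi_u(r-1)+3(\gamma_0+\gamma_1).
\]
\end{lemma}

\begin{proof}
Let the owner of $u$ use a uniformly random strategy $s$, and let the owner of $v_0$ and $v_1$ independently use a uniformly random $s'$. Let $\Gamma$ be the latter player's sequence up to round $r$, cut off as soon as either $v_0$ or $v_1$ is settled. Let $\nu_a$ be its distribution given $s(u)=a$.

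Given $s(u)=a$, the $v_a$-record has distribution $\mu^r_{v_a}$ by Lemma~\ref{lem:record}. Either it equals $\Gamma$, or $v_{1-a}$ is settled both at $\Gamma$ and at the record. Therefore
\[
\E_{\nu_a}[\psi_{v_{1-a}}]=\gamma_a,\qquad
\Phi_{v_a}(r)\leq\E_{\nu_a}[\psi_{v_a}]+\gamma_a .
\]
Put $D_a=\sum_\sigma(\nu_a(\sigma)-2\nu_{1-a}(\sigma))_+$. Since $0\leq\psi_{v_a}\leq1$,
\[
\E_{\nu_a}[\psi_{v_a}]\leq2\E_{\nu_{1-a}}[\psi_{v_a}]+D_a=2\gamma_{1-a}+D_a .
\]
It remains to show that $D_0+D_1\leq2\Phi_u(r-1)$.

Let $\xi$ consist of $s'$ and the first node of the play that is either a leaf or a decision of round at least $r$. Then $\xi$ determines $\Gamma$, because a decision in round $r$ can only take place at that node. The positive part is subadditive, so replacing $\Gamma$ by $\xi$ in the definition of $D_a$ can only increase it. Write $q_a=\Pr[s(u)=a\mid\xi]$. By Bayes' rule,
\[
D_0+D_1\leq2\,\E\bigl[(q_0-2q_1)_++(q_1-2q_0)_+\bigr].
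\]
Let $\sigma$ be the sequence of the owner of $u$ at the node in $\xi$. It consists of that player's decisions up to round $r-1$. The probability of $\xi$ given $s$ is the same for all $s\in K(\sigma)$, and zero for other $s$. So, given $\xi$, the strategy $s$ is uniform in $K(\sigma)$, and the expression in brackets equals $\psi_u(\sigma)$. Each $s'$ forms an environment for $u$ together with our context. By Lemma~\ref{lem:record}, the expectation is $\Phi_u(r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}, part 2]
Let $\bar\Phi_j(r)$ be the average of $\Phi_v(r)$ over layer $j$. Average Lemma~\ref{lem:step} over $c_0,c_1\in\mathbb{Z}_m$. Each of $u,v_0,v_1$ is then uniform in its layer, and $v_0$ and $v_1$ are independent. By \eqref{eq:information}, each $\gamma_a$ has average at most $2r/m$. For $j<L$, this gives
\[
\bar\Phi_{j+1}(r)\leq\bar\Phi_j(r-1)+6r/m .
\]
If $T<L$, we can apply this with $j=r=1,\dots,T$, and obtain
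\[
1=\bar\Phi_{T+1}(T)\leq\bar\Phi_1(0)+\frac{3T(T+1)}{m}<1 .
\]
This contradiction shows that $T\geq L$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Ludii limits a play to 10,000 moves, and to 1,250 turns times the number of players \cite{Guide}. A move-for-move description can exceed these limits for a tree with a few tens of thousands of nodes. The descriptions of Corollary~\ref{cor:ludii} stay within both limits whenever $k\leq15$ and $n<2^{160}$. This concerns the length of play only: the engine's limits on memory and numerical precision still apply. Turn-based play also requires that the move history, the move counter and the elapsed time be withheld from the agents. Theorem~\ref{thm:rounds} shows that a restriction of this kind cannot be avoided.

A presentation preserves strategies and outcomes, but not the tree. We therefore make no claim about subgames, or about solution concepts that depend on them. In the other direction, our lower bounds use the requirement that the distribution of the leaf be preserved. If all leaves have different payoff vectors, this is the same as preserving the distribution of payoffs. Shorter games may exist if only the expected values of one particular payoff function have to be preserved.

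\section{Conclusion}\label{sec:conclusion}

Earlier universality theorems establish which game trees a language can reproduce. We have determined how briefly the underlying games can be played. Without clocks, every finite perfect-recall game needs only logarithmically many binary decisions per player, and the tree-depth of a player's decision forest gives the optimum for each game up to a constant factor. With visible rounds, a logarithmic bound survives under perfect information but fails under hidden information. Languages that describe the same games can therefore differ exponentially in the length of play that they require.

Several questions remain for future work. Every binary game has a binary presentation with a timing of duration at most $n$, in which the players state their whole strategies. The worst-case exponent for round-based play thus lies between $1/5$ and $1$, and it would be interesting to find it, and to settle the case of two players. We also leave open the complexity of computing the least length of a presentation exactly.

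\end{document}
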